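# A Short Proof of the Asymptotic Optimality of GCV for Laplacian Surface Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian regularization denoises a surface by solving a linear system with one smoothness parameter. Wang, Yang, Liu, Deng and Chen state that generalized cross validation (GCV) chooses this parameter asymptotically as well as an oracle that knows the surface. Their route passes through a comparison with the biharmonic spectrum and through Stein's unbiased risk estimate.

This paper gives a direct proof that uses neither. The samples are quasi-uniform on a compact $C^2$ surface, the noise is centered and i.i.d. with only a finite variance, and the signal is not in the null space of the penalty. The penalty is either a second-order variational energy or the squared Laplacian of a fixed neighborhood graph. The parameter ranges over all of $(0,\infty)$. The same estimates give the rate $n^{-2/3}$ when the signal has bounded discrete energy, which is automatic for the variational penalty.

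**Keywords:** Denoising, generalized cross validation, asymptotic optimality, leverage

## 1 Introduction

The discrete Laplacian regularization smoothing (DLRS) model of [Wang et al. 2012] estimates a surface from noisy points $P$ by $(I+\lambda M)^{-1}P$, with $\lambda$ chosen by GCV. The main theorem of that report, its Theorem 2, says that the resulting error, divided by the smallest error over all $\lambda$, tends to one in probability.

Comparing GCV with the error at one fixed $\lambda$ is a variance calculation. The theorem is harder for three reasons. The comparison must be uniform in $\lambda$. The denominator of GCV vanishes as $\lambda\to0$. Finally, quadratic forms in the noise need not have a variance.

We handle these points with elementary tools. Differentiation in $\log\lambda$ does not increase the size of the random terms, so the fundamental theorem of calculus gives uniformity. Monotonicity excludes extreme values of $\lambda$. A bound on the diagonal of the smoothing matrix lets us truncate the noise.

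**Contributions.** Under the assumptions of Section 4, we provide:

- **A short proof of optimality.** It uses second moments, one truncation and the weak law of large numbers. It needs no Stein estimator, preliminary consistency theorem, chaining or normality.
- **A direct treatment of the geometry.** Bump functions and classical Sobolev inequalities replace the comparison with a continuous spectrum. They cover both the graph matrix of the report's main text and the variational matrix of its supplement.

## 2 Related Work

### 2.1 Optimality of GCV

Craven and Wahba [1979] introduced GCV for splines and compared its expectation with the risk. Lemma 6.1(iii) below is a form of their comparison.

The closest earlier result is that of Li [1986], who proved optimality for the actual loss in ridge regression with normal errors. His argument uses maximal inequalities in the eigenbasis and the Stein estimates and consistency theory of [Li 1985]. The lemmas in the supplement of [Wang et al. 2012] follow this route, with most proofs omitted. Li's theorem allows more general spectra than ours. We use the geometry to shorten the argument and to assume only a finite variance.

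The short arguments in [Gu and Ma 2005; Xu et al. 2016] use the same quadratic expansion as ours. They compare GCV with the loss at a nonrandom parameter, which does not control the selected parameter. Arlot and Bach [2009] obtain bounds along the whole ridge path for Gaussian noise and a different selection rule.

### 2.2 Spectral estimates and uniform bounds

Utreras [1988] obtained two-sided eigenvalue bounds for multivariate splines by comparing discrete and continuous Rayleigh quotients. We use only the easy upper bound, together with a bound on the diagonal entries, or *leverages*, of the smoothing matrix. Maximal leverage is a familiar quantity in kernel regression [Bach 2013]. For graphs we bound it by the argument of Nash [1958].

Bounding a supremum by the integral of a function and its derivative is a standard device; see, for example, [Gallagher 1967]. Derivative bounds are also used by Patil et al. [2021] to make GCV estimates uniform on compact intervals in random-design regression.

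## 3 Overview

**Phase I: Geometry.** Section 5 proves three deterministic estimates, on the eigenvalues, the leverages and the bias. The convergence rate follows at once.

**Phase II: Probability.** Section 6 deduces optimality from these three estimates alone. The unnormalized risk $R$ is at least $cn^{1/5}$, and after truncation the fluctuations have size at most $C\sqrt R\log n$. The relevant range of $\log\lambda$ has length $O(\log n)$, so the relative fluctuations can be integrated over the entire range.

## 4 Denoising with Asymptotic Optimality

Positive constants $c,C$ do not depend on $n$, $\lambda$ or any index, and $n$ is taken large. We write $\asymp$ for two-sided bounds with such constants. Vectors and matrices carry the Euclidean (Frobenius) norm and inner product.

### 4.1 The model

The supplement of [Wang et al. 2012] refers to its regularity assumptions by label without stating them. We use the following standard formulation.

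**Samples.** Let $\Omega\subset\mathbb R^3$ be a compact connected $C^2$ surface whose boundary, if any, is Lipschitz. The deterministic points $\Pi=\{x_1,\dots,x_n\}\subset\Omega$ are quasi-uniform:
$$\delta_{\max}:=\max_{x\in\Omega}\operatorname{dist}(x,\Pi)\le C\delta_{\min},\qquad \delta_{\min}:=\min_{i\ne l}|x_i-x_l|.$$
Put $h=n^{-1/2}$.

**Data.** We observe $P=S+E$, where the rows of $S$ are $f(x_i)$ for a fixed $f:\Omega\to\mathbb R^d$. The rows of $E$ are $\varepsilon_i\nu_i$, with deterministic unit vectors $\nu_i$. The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. In surface denoising, $f(x)=x$ and $\nu_i$ is the normal. The scalar model of the supplement is the case $d=1$.

**Penalty.** The deterministic symmetric matrix $M$ satisfies $cM_0\le M\le CM_0$, where $M_0$ is of either of the following types.

**(V)** Let $J\ge0$ be a quadratic form on $H^2(\Omega)$ with $J(\phi)+\|\phi\|_{L^2}^2\asymp\|\phi\|_{H^2}^2$. Examples are $\int|\nabla^2\phi|^2$ and, on a closed surface, $\int(\Delta\phi)^2$. Define
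$$\langle u,M_0u\rangle=n\inf\{J(\phi):\phi|_\Pi=u\}.$$
Here we assume $f\in H^2$ and put $N=\ker J$.

**(G)** Take a graph on $\Pi$ whose edges have length $O(h)$, and in which points at distance $O(h)$ are joined by paths of $O(1)$ edges. Let $L$ be its combinatorial Laplacian and $M_0=n^2L^2$. Here we assume that $f$ is Lipschitz, and $N$ is the space of constants.

Degrees in (G) are bounded, so $M=n^2\tilde L^T\tilde L$ is also allowed for the degree-normalized Laplacian $\tilde L$. The factor $n^2$ only rescales $\lambda$ and has no effect on Theorem 2.

**Estimator.** Set
$$A=A(\lambda)=(I+\lambda M)^{-1},\qquad B=I-A,\qquad \tau=\tfrac1n\operatorname{tr}A,\qquad \beta=1-\tau,$$
$$r_n(\lambda)=\tfrac1n\|AP-S\|^2,\qquad \mathrm{GCV}(\lambda)=\frac{\|BP\|^2}{n\beta^2}.$$
The unnormalized risk is
$$R(\lambda)=n\,\mathbb E\,r_n(\lambda)=\|BS\|^2+\sigma^2\operatorname{tr}A^2 .$$

### 4.2 Asymptotic properties

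**Theorem 1.** *In the model of Section 4.1, suppose $\langle S,MS\rangle\le Cn$, as always holds in case (V). If $\lambda\asymp n^{-2/3}$, then $\mathbb E\,r_n(\lambda)\asymp n^{-2/3}$.*

**Theorem 2.** *In the model of Section 4.1, suppose some coordinate of $f$ is not in $N$. With probability tending to one, GCV attains its minimum on $(0,\infty)$. For any choice $\hat\lambda$ of minimizer,*
$$\frac{r_n(\hat\lambda)}{\inf_{\lambda>0}r_n(\lambda)}\to_p1 .$$

The exponent in Theorem 1 is that of Theorem 1.8 in the report's supplement. The $O(n^{-2})$ appearing in its main text is ruled out by the lower bound.

The hypothesis of Theorem 2 is the one in the supplement's Lemma 2.1. It is also forced by the supplement's condition (C.1), that $\inf R\to\infty$, since otherwise $R(1)=O(1)$ by (E2) below. For $f(x)=x$ it is automatic in case (G), and also for the energy $\int(\Delta\phi)^2$ on a closed surface. None of the conditions (C.1)–(C.3) is assumed separately.

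## 5 Proof of Theorem 1

We use the following classical inequalities of Morrey, Gagliardo–Nirenberg, Nash and Poincaré [Adams and Fournier 2003; Nirenberg 1959; Nash 1958]. They hold on $\Omega$ by charts and extension.
$$|\phi(x)-\phi(y)|\le C|x-y|^{1/2}\|\phi\|_{W^{1,4}},\qquad \|\phi\|_{W^{1,4}}^2\le C\|\phi\|_\infty\|\phi\|_{H^2},\tag{1}$$
$$\|\phi\|_{L^2}^4\le C\|\phi\|_{H^1}^2\|\phi\|_{L^1}^2,\qquad \min_{t\in\mathbb R}\|\phi-t\|_{L^2}\le C\|\nabla\phi\|_{L^2}.\tag{2}$$
In case (V), the embedding $H^2\subset L^\infty$ and the compactness of $H^2\subset L^2$ give the usual generalized Poincaré inequality:
$$\dim N<\infty,\qquad \min_{p\in N}\|\phi-p\|_\infty^2\le CJ(\phi).\tag{3}$$

Balls of radius $r\le1$ in $\Omega$ have area $\asymp r^2$. Hence $\delta_{\min}\asymp\delta_{\max}\asymp h$, and such a ball contains at most $C(1+nr^2)$ samples. It contains at least $cnr^2$ samples if $r\ge2\delta_{\max}$ or if its center is a sample.

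### 5.1 Three estimates

**Proposition 5.1.** *Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M$. For $0<\lambda\le1$,*

- **(E1)** $\mu_j\le Cj^2$;
- **(E2)** $A_{ii}\le C/(n\sqrt\lambda)$;
- **(E3)** $c\lambda^2n\le\|BS\|^2\le C\sqrt\lambda\,n$, *provided some coordinate of $f$ is not in $N$.*

**Proof of (E1).** Put $r=cj^{-1/2}$ with $c$ small. A maximal $3r$-separated subset of $\Pi$ has at least $j$ points. Indeed, either it is all of $\Pi$, or $\delta_{\max}\le Cr$ and the balls of radius $Cr$ about its points cover $\Omega$.

About $j$ of these points, take rescaled smooth bumps $\phi_1,\dots,\phi_j$, equal to one within distance $r/2$ and zero beyond distance $r$. Their supports are disjoint. For $u=\sum t_a\phi_a|_\Pi$ we have $\|u\|^2\ge cnr^2\|t\|^2$.

In case (V), $\langle u,Mu\rangle\le Cnr^{-2}\|t\|^2$. The min–max principle gives $\mu_j\le Cr^{-4}\le Cj^2$.

In case (G), each bump meets $O(nr^2)$ edges and changes by $O(h/r)$ along each. Thus $\langle u,Lu\rangle\le C\|t\|^2$. The $j$th eigenvalue of $nL$ is therefore at most $Cr^{-2}\le Cj$, and again $\mu_j\le Cj^2$. ∎

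**Proof of (E2) in case (V).** Let $u=\phi|_\Pi$ and $m=\|\phi\|_\infty$, and let $2\delta_{\max}\le r\le1$. Within distance $r$ of a maximum point of $|\phi|$, some sample has $|\phi|\le C\|u\|/(r\sqrt n)$. By (1),
$$m\le \frac{C\|u\|}{r\sqrt n}+C\big(rm\|\phi\|_{H^2}\big)^{1/2}
\le \frac{C\|u\|}{r\sqrt n}+\frac m2+Cr\big(J(\phi)^{1/2}+m\big).$$
If $r\le r_0$, a small constant, we can absorb the terms in $m$. Taking the infimum over $\phi$ gives
$$u_i^2\le\frac{C}{nr^2}\langle u,(I+r^4M)u\rangle .$$
With $\lambda=r^4$ and $u=Ae_i$, this reads $A_{ii}^2\le CA_{ii}/(n\sqrt\lambda)$. For $\lambda<(2\delta_{\max})^4$, use $A_{ii}\le1$. For $r_0^4<\lambda\le1$, use that $A_{ii}$ decreases in $\lambda$. ∎

**Proof of (E2) in case (G).** Normalize the functions $\big(\delta_{\min}/4+\operatorname{dist}(x,\Pi)-|x-x_i|\big)_+$ to a partition of unity $\psi_i$. Each $\psi_i$ is $O(1/h)$-Lipschitz, is supported within $O(h)$ of $x_i$, and equals one within $\delta_{\min}/4$ of $x_i$. For $\phi=\sum u_i\psi_i$,
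$$\|\phi\|_{L^2}^2\asymp\|u\|^2/n,\qquad \|\phi\|_{L^1}\le C\|u\|_1/n,\qquad \|\nabla\phi\|_{L^2}^2\le C\langle u,Lu\rangle.\tag{4}$$
For the last bound, write $\nabla\phi=\sum_l(u_l-u_i)\nabla\psi_l$ near $x_i$ and expand each difference along a path of bounded length.

Put $K=L+I/n$. By (2) and (4), $\|u\|^4\le C\langle u,Ku\rangle\|u\|_1^2$. Apply this to $u=e^{-tK}e_i$, which has $\|u\|_1\le1$ because $e^{-tL}$ is symmetric and stochastic. The function $g(t)=\|u\|^2=(e^{-2tK})_{ii}$ then satisfies $g'\le-cg^2$, so $g(t)\le C/t$.

For $s=n\sqrt\lambda\le n$, we have $(I+sK)^2\le C(I+\lambda M)$. Inversion reverses this order, so
$$A_{ii}\le C\big((I+sK)^{-2}\big)_{ii}=C\int_0^\infty te^{-t}(e^{-stK})_{ii}\,dt\le C/s.\qquad∎$$

**Proof of (E3).** The kernel of $M$ is $N|_\Pi$, and all other eigenvalues are at least $c$. This follows from (3) in case (V), and from (2) and (4), applied to $nL$, in case (G).

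Let $f_1\notin N$ be a coordinate of $f$. The sup-norm unit sphere of the finite-dimensional space $N+\mathbb Rf_1$ is equicontinuous. Each of its members therefore has modulus at least $1/2$ on a ball of fixed radius, and so at $cn$ samples. Hence $\operatorname{dist}(f_1|_\Pi,N|_\Pi)^2\ge cn$. On the orthogonal complement of $\ker M$, the eigenvalues of $B$ are at least $c\lambda$. This proves the lower bound.

In case (V), $B^2\le\lambda M$ gives $\|BS\|^2\le C\lambda nJ(f)$. In case (G), operator monotonicity of the square root gives $B^2\le(\lambda M)^{1/2}\le C\sqrt\lambda\,nL$. Also $\langle S,LS\rangle\le Cnh^2=C$, since $f$ is Lipschitz. The upper bound follows in both cases. ∎

### 5.2 Convergence rate

For $0<\lambda\le1$, put $k=\min(n,\lambda^{-1/2})$. By (E1), at least $\lfloor k\rfloor$ eigenvalues of $A$ exceed $c$. By (E2) and $A\le I$, we have $A_{ii}\le Ck/n$. Therefore
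$$\operatorname{tr}A^2\asymp\operatorname{tr}A\asymp k,\qquad R\asymp\|BS\|^2+k.\tag{5}$$

**Proof of Theorem 1.** We have $\|BS\|^2\le\lambda\langle S,MS\rangle\le C\lambda n$. When $\lambda\asymp n^{-2/3}$, both $\lambda n$ and $k$ have order $n^{1/3}$. Apply (5). ∎

**Remark.** The energy hypothesis cannot be dropped in case (G). Take the $q\times q$ cell-centered grid in the unit square, with $n=q^2$, $M=n^2L^2$ and $f(x)=x$. Write $\xi$ for the first coordinate and $\alpha=\pi j/(2q)$. The samples of $\cos(\pi j\xi)$ form an eigenvector of $M$ with eigenvalue $16n^2\sin^4\alpha\asymp j^4$.

For odd $j\le q/2$, the coefficient of $\xi$ on the normalized eigenvector has modulus $\cos\alpha/(\sqrt2\,q\sin^2\alpha)\asymp\sqrt n/j^2$. Summing over odd $j\in[n^{1/6},2n^{1/6}]$ gives $\mathbb E\,r_n(\lambda)\ge cn^{-1/2}$ for $\lambda\asymp n^{-2/3}$. Theorem 2 still applies to this example.

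## 6 Proof of Theorem 2

From now on, the geometry enters only through (E1)–(E3) and their consequence (5).

### 6.1 Deterministic comparison

Let $b_j=\lambda\mu_j/(1+\lambda\mu_j)$ be the eigenvalues of $B$, so that $\beta$ is their mean. Define
$$W=\frac{R-\sigma^2n\tau^2}{\beta^2}=\frac{\|BS\|^2+\sigma^2\sum_j(b_j-\beta)^2}{\beta^2}.\tag{6}$$

**Lemma 6.1.** *For $0<\lambda\le1$:*

- *(i) $R\ge cn^{1/5}$ and $A_{ii}\le CR/n$. In particular, $\tau\le CR/n$.*
- *(ii) $\beta\ge c\min(1,\lambda n^2)$ and $W\ge cR$.*
- *(iii) $W/R=1+O(R/n)$ whenever $R/n$ is sufficiently small.*

**Proof.** By (5) and (E3), $R\ge c(\lambda^2n+k)\ge cn^{1/5}$. Also $A_{ii}\le Ck/n\le CR/n$. This proves (i). Part (iii) follows from (6), since $\tau$ and $n\tau^2/R$ are both $O(R/n)$.

By (E2), $\beta\ge1/2$ for $\lambda\ge Cn^{-2}$. Since $\beta$ is concave in $\lambda$ and vanishes at zero, $\beta\ge c\min(1,\lambda n^2)=c\lambda k^2$. On the other hand, $b_j\le C\lambda j^2$ by (E1). Thus $b_j\le\beta/2$ for $j\le c'k$, with a small constant $c'>0$. By (6) and (5),
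$$W\ge\|BS\|^2+\tfrac14\sigma^2\lfloor c'k\rfloor\ge cR-\tfrac14\sigma^2 .$$
By (i), the last term can be absorbed for large $n$. ∎

### 6.2 Uniform comparison

**Lemma 6.2.** *Fix $\theta\in(0,1]$ and let $\Lambda=[\theta n^{-2},1]$. Uniformly on $\Lambda$,*
$$nr_n=(1+o_p(1))R,\qquad n\,\mathrm{GCV}-\|E\|^2=(1+o_p(1))W.\tag{7}$$

**Proof.** Put
$$Z_1=\langle BS,E\rangle,\qquad Z_2=\langle ABS,E\rangle,$$
$$Z_3=\langle E,AE\rangle-\sigma^2\operatorname{tr}A,\qquad Z_4=\langle E,A^2E\rangle-\sigma^2\operatorname{tr}A^2 .$$
Expanding the squares gives
$$nr_n=R-2Z_2+Z_4,$$
$$\beta^2\big(n\,\mathrm{GCV}-\|E\|^2-W\big)=2(Z_1-Z_2-Z_3)+Z_4+(2\tau-\tau^2)\big(\|E\|^2-n\sigma^2\big).$$
The last term is uniformly $o_p(R)$, by $\tau\le CR/n$ and the law of large numbers. On $\Lambda$ we have $\beta\ge c\theta$ and $R\le CW$. It therefore suffices to prove $\sup_\Lambda|Z_a|/R\to_p0$ for each $a$.

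*Truncation.* Let $\eta_i=\varepsilon_i^2\,\mathbf 1\{|\varepsilon_i|>\log n\}$. For $Q=A$ and $Q=A^2$, subtract $\sum_iQ_{ii}(\eta_i-\mathbb E\eta_i)$ from $Z_3$ and $Z_4$, respectively. Since $0\le Q_{ii}\le A_{ii}\le CR/n$, the subtracted term divided by $R$ is bounded throughout $\Lambda$ by
$$\frac Cn\sum_i(\eta_i+\mathbb E\eta_i).$$
This has mean $2C\,\mathbb E\eta_1\to0$. What remains is
$$\sum_{i\ne l}Q_{il}\langle\nu_i,\nu_l\rangle\varepsilon_i\varepsilon_l+\sum_iQ_{ii}\big(\varepsilon_i^2-\eta_i-\mathbb E(\varepsilon_i^2-\eta_i)\big).$$
For any symmetric $Q$, these two centered sums have variances at most $2\sigma^4\|Q\|^2$ and $\sigma^2\log^2n\,\|Q\|^2$. Likewise, a linear form $\langle G,E\rangle$ has variance at most $\sigma^2\|G\|^2$.

*Integration.* Let a dot denote $\lambda\,d/d\lambda$. Since $\dot B=-\dot A=AB$, differentiating any of $B$, $AB$, $A$, $A^2$ multiplies it by a commuting matrix of operator norm at most $2$. Consequently $|\dot R|\le2R$. Moreover, $\|BS\|^2$ and $\|A\|^2=\operatorname{tr}A^2$ are at most $CR$. If $Z$ is $Z_1$, $Z_2$ or one of the two truncated forms, the variance bounds thus give
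$$\mathbb E|Z|+\mathbb E|\dot Z|\le C\sqrt R\,\log n .$$
On an interval of length at least one, every $C^1$ function satisfies $\sup|z|\le\int(|z|+|z'|)$. Apply this to $Z/R$ as a function of $\log\lambda$:
$$\mathbb E\sup_\Lambda\frac{|Z|}{R}\le\int_\Lambda\frac{3\,\mathbb E|Z|+\mathbb E|\dot Z|}{R}\,\frac{d\lambda}{\lambda}=O\big(n^{-1/10}\log^2n\big)\to0.\qquad∎$$

### 6.3 Asymptotic optimality

Write $\lambda_0=\theta n^{-2}$, and let $\lambda^*$ minimize $R$ on $\Lambda$. By (5) and (E3),
$$R^*:=R(\lambda^*)\le R(1/n)=O(\sqrt n).$$
Hence $W(\lambda^*)=(1+o(1))R^*$ by Lemma 6.1(iii), and $\mathrm{GCV}(\lambda^*)\to_p\sigma^2$ by (7).

**GCV is minimized in $\Lambda$.** At both endpoints of $\Lambda$, (5), (E3) and Lemma 6.1(ii) give $W\ge c_1n$, with $c_1>0$ independent of $\theta$. By (7), GCV is at least $\sigma^2+c_1-o_p(1)$ at both.

For $\lambda\ge1$, monotonicity of $B$ gives $\mathrm{GCV}(\lambda)\ge\beta(1)^2\,\mathrm{GCV}(1)$, and $\beta(1)\to1$.

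For $\lambda\le\lambda_0$, (E1) gives $A(\lambda_0)\le A(\lambda)\le I\le(1+C\theta)A(\lambda_0)$. All these matrices commute with $M$, so
$$\mathrm{GCV}(\lambda)=\frac{n\|MAP\|^2}{(\operatorname{tr}MA)^2}\ge\frac{\mathrm{GCV}(\lambda_0)}{(1+C\theta)^2}.$$
Now fix $\theta$ so small that $(\sigma^2+c_1)/(1+C\theta)^2>\sigma^2$. With probability tending to one, GCV exceeds $\mathrm{GCV}(\lambda^*)$ everywhere outside $\Lambda$. On this event its minimum exists, and all minimizers lie in $\Lambda$.

**The oracle error is $R^*$.** Recall that $\sqrt{nr_n}=\|AE-BS\|$. The triangle inequality, (E3) and (5) give
$$\inf_{\lambda\le\lambda_0}\sqrt{nr_n}\ge\frac{\|E\|}{1+C\theta}-O(1),$$
$$\inf_{\lambda\ge1}\sqrt{nr_n}\ge\|B(1)S\|-\|A(1)E\|\ge c\sqrt n-O_p(1).$$
Both lower bounds have order $\sqrt n$, whereas $R^*=o(n)$. Together with (7), this yields
$$\inf_{\lambda>0}nr_n(\lambda)=(1+o_p(1))R^*.\tag{8}$$

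**GCV attains this error.** The term $\|E\|^2$ in (7) does not depend on $\lambda$. Hence $\mathrm{GCV}(\hat\lambda)\le\mathrm{GCV}(\lambda^*)$ implies
$$W(\hat\lambda)\le(1+o_p(1))W(\lambda^*)=(1+o_p(1))R^*.$$
Lemma 6.1(ii) now gives $R(\hat\lambda)=o_p(n)$, so Lemma 6.1(iii) applies at $\hat\lambda$. Using (7) once more,
$$nr_n(\hat\lambda)=(1+o_p(1))W(\hat\lambda)\le(1+o_p(1))R^*.$$
Comparison with (8) proves Theorem 2, since the ratio there is at least one. ∎

## 7 Conclusion and Future Work

For the DLRS model of Section 4.1, with a signal outside the null space of the penalty, optimality of GCV follows from three deterministic estimates and one integration in $\log\lambda$. When the hypotheses of both theorems hold, they combine to give $r_n(\hat\lambda)=O_p(n^{-2/3})$.

**Limitations.** The convergence in Theorem 2 is in probability, as in the original statement. The theorem concerns the geometric model, and we make no claim for arbitrary matrices satisfying only (C.1)–(C.3). The matrix $M$ must not depend on the noise.

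**Future work.** Graphs built from the noisy points themselves would require a further argument, as would the feature-dependent Laplacians in the second phase of [Wang et al. 2012].

## References

ADAMS, R. A., AND FOURNIER, J. J. F. 2003. *Sobolev Spaces*, 2nd ed. Academic Press.

ARLOT, S., AND BACH, F. 2009. Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

BACH, F. 2013. Sharp analysis of low-rank kernel matrix approximations. In *Proc. COLT*.

CRAVEN, P., AND WAHBA, G. 1979. Smoothing noisy data with spline functions. *Numer. Math. 31*, 377–403.

GALLAGHER, P. X. 1967. The large sieve. *Mathematika 14*, 14–20.

GU, C., AND MA, P. 2005. Optimal smoothing in nonparametric mixed-effect models. *Ann. Statist. 33*, 1357–1379.

LI, K.-C. 1985. From Stein's unbiased risk estimates to the method of generalized cross validation. *Ann. Statist. 13*, 1352–1377.

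LI, K.-C. 1986. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist. 14*, 1101–1112.

NASH, J. 1958. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math. 80*, 931–954.

NIRENBERG, L. 1959. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa 13*, 115–162.

PATIL, P., WEI, Y., RINALDO, A., AND TIBSHIRANI, R. 2021. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *Proc. AISTATS*.

UTRERAS, F. I. 1988. Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory 52*, 1–27.

WANG, R., YANG, Z., LIU, L., DENG, J., AND CHEN, F. 2012. Decoupling noises and features via weighted $\ell_1$-analysis compressed sensing. Tech. Rep. GCL-2012-03, University of Science and Technology of China.

XU, G., SHANG, Z., AND CHENG, G. 2016. Distributed generalized cross-validation for divide-and-conquer kernel ridge regression and its asymptotic optimality. arXiv:1612.05907.
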